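# Well-conditioned linear feasibility needs a polynomial number of steps, unless small-memory programs can be parallelized

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton-type methods solve $Ax>\mathbf 0$ with a number of linear systems that is logarithmic in the inverse margin but polynomial in the dimension. This paper gives conditional lower bounds showing that the polynomial factor cannot be removed. They cover every algorithm whose steps are fast parallel computations (uniform NC), such as linear solves on numbers of polynomial length.

If instances with $M$ constraints and inverse-polynomial margin can be solved in $\mathrm{polylog}(M)$ steps, then $\mathrm{SC}\subseteq\mathrm{NC}$ and $\mathrm{EXP}=\mathrm{PSPACE}$. If they can be solved in $O(M^{1/4-\delta})$ steps for some $\delta>0$, then programs with $T$ instructions and $\log^{3/2}T$ bits of memory admit a polynomial parallel speed-up with polynomially many processors.

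Assuming that this speed-up is impossible, known first-order methods for max-norm separation and for packing linear programs have the optimal exponent in the accuracy, among algorithms with polylogarithmic dependence on the dimension.

## Claim

The definitions and results are as follows. Logarithms are in base 2.

- **Definition 1 (separability):** The input is a matrix $A\in\mathbb Z^{M\times N}$ for which $Ax>\mathbf 0$ is known to be solvable. The output is a rational solution. Put

  $$\Omega_A=\min\{\|x\|_2^2:\ \forall i,\ A_ix\ge\|A_i\|_2\},\qquad \Gamma_A=\min\{\|x\|_\infty:\ \forall i,\ A_ix\ge\|A_i\|_1\}.$$

  The Euclidean margin is $\Omega^{-1/2}$ and the max-norm margin is $1/\Gamma$. An instance is *well conditioned* if $N\le M$, all $|A_{ij}|\le M$, and $\Omega\le M^2$.

- **Definition 2 (steps):** An algorithm consists of an initialization map, a step map and an output map, acting on a memory of polynomial length. Each map is in uniform NC: it has Boolean circuits of polynomial size and polylogarithmic depth. *Uniform* always means constructible in space logarithmic in the circuit size. The number of steps is the number of applications of the step map before termination. Later applications change nothing.

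  A Newton step followed by rounding is a step, whichever barrier or weights it uses (appendix B).

- **Remark (the question):** The Perceptron [21] needs at most $\Omega$ updates. The self-concordant Perceptron [3] needs $\widetilde O(M\log\Omega)$ Newton steps. That bound is linear in the total binary size because this size absorbs the factor $M$. Path following reduces the factor to $\sqrt M$ [20] or $\sqrt N$ [16]. The dependence on $\Omega$ can now be removed, at the price of a large power of the dimension [24]. The question here is whether the dimension factor can be removed instead.

  The classical obstacles do not decide this. Central-path lower bounds such as [6] concern one family of methods. The P-hardness proofs [8, 23] guarantee only exponentially small gaps, so they are compatible with $O(\log\Omega)$ steps.

- **Definition 3 (programs):** A program has $S$ one-bit registers, initially zero, and $T$ instructions $\mu(p_3)\leftarrow f(\mu(p_1),\mu(p_2))$. Each instruction names its own registers and its own Boolean function $f$. The last $S-1$ instructions erase every register but the first, which holds the output. Write $\lambda=\lceil\log T\rceil$.

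- **Hypothesis 1:** There is no $\delta>0$ such that programs with $S\le\lambda^{3/2}$ can be evaluated by uniform circuits of depth $O(T^{1-\delta})$ and size $T^{O(1)}$.

  **Hypothesis 2:** The same holds for size $2^{O(\lambda^{11/8})}$.

  These are assumptions in the style of strict P-completeness [5]. The standard way to parallelize such a program composes transition tables of size $2^S$, far above both size bounds. A failure of either hypothesis would give a generic shortcut for iterated functions, including hash chains.

- **Lemma 1 (common knowledge):** Every language in P reduces in logarithmic space to program evaluation. For a language in SC (simultaneous polynomial time and polylogarithmic space), one can take $S=\lambda^{O(1)}$.

- **Theorem 1:** Consider a program with $T$ large enough. Let $m\ge2$ be the least integer with $\lceil\lambda^{3/4}\rceil^m\ge S$. One can construct, in space $O(\log M)$, a well-conditioned instance $A$ and an integer vector $c$ such that

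  - $M=T^{(m+2)(1+o(1))}$, $\ \Omega_A\le T^{(m+3)(1+o(1))}$ and $\Gamma_A\le T^{1+o(1)}$;
  - every solution of $Ax>\mathbf 0$ has $c^Tx>0$ if the program outputs 1, and $c^Tx<0$ otherwise.

  If $S\le\lambda^{3/2}$, the first item can be replaced by $M=2^{O(\lambda^{11/8})}$ and $\Omega_A\le T^{4+o(1)}$. All $o(1)$ terms are uniform in $S$.

- **Theorem 2:** With $M$ as in the first item of theorem 1, one can also construct in space $O(\log M)$ a packing program $\max\{c^Ty:Py\le\mathbf 1,\ y\ge\mathbf 0\}$. Here $c>\mathbf 0$, and $P$ is a 0/1 matrix with at most $M$ rows and columns. The optimum is 1 if the program outputs 1, and at most $1-T^{-1-o(1)}$ otherwise.

- **Corollary 1 (no dimension-free logarithmic bound):** Suppose that well-conditioned instances can be solved in $\mathrm{polylog}(M)$ steps, as any $\mathrm{poly}(\log M,\log\Omega)$ bound would imply. Then $\mathrm{SC}\subseteq\mathrm{NC}$ and $\mathrm{EXP}=\mathrm{PSPACE}$.

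  The same conclusions follow if packing programs of size $M$ can be $(1+\varepsilon)$-approximated in $\mathrm{poly}(\log M,\log(1/\varepsilon))$ steps.

- **Corollary 2 (polynomial lower bounds):** Let $\delta>0$. Under hypothesis 1, well-conditioned instances cannot be solved in $O(M^{1/4-\delta})$ steps, nor in $\Omega^{1/5-\delta}\,\mathrm{polylog}(M)$ steps. Under hypothesis 2, they cannot be solved in $\Omega^{1/4-\delta}\,\mathrm{polylog}(M)$ steps.

  For comparison, [20] gives $\widetilde O(\sqrt M)$ steps and [14] gives parallel depth $\widetilde O(\Omega^{1/3})$. The lower bounds also apply to linear programming at inverse-polynomial accuracy (appendix B). They do not conflict with the logarithmic iteration count of [25], whose iterations solve nonlinear equations.

- **Corollary 3 (two tight exponents):** Let $\delta>0$. Under hypothesis 1, separability cannot be solved in $\Gamma^{1-\delta}\,\mathrm{polylog}(M)$ steps, and packing programs cannot be $(1+\varepsilon)$-approximated in $\varepsilon^{-1+\delta}\,\mathrm{polylog}(M)$ steps.

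  Matrix-vector products already give $\widetilde O(\Gamma)$ iterations for the first problem [22]. For the second, the line of work started in [18] has reached $\widetilde O(1/\varepsilon)$ iterations, with a nearly matching lower bound for deterministic matrix-vector methods [7]. Corollary 3 says that linear solves and other NC operations cannot improve either exponent.

Several tools are borrowed. The sum-check protocol is from [19], and its use on encoded computations is developed in [11, 10, 12]. The link between small-space verifiers and linear programs appears in [4]. The packing constraints follow the conflict-graph idea of [9].

The closest earlier results are the polylogarithmic-space verifier for P in [11] and the hardness of approximating linear programs in [13]. Both lead to instances of quasi-polynomial size, and the EXP = PSPACE conclusion for separability could also be derived from [11]. The verifier of [12] uses logarithmic space for all of P, but its messages are much longer than that. A row of the matrix below lists a whole message, so that protocol does not directly give polynomial size.

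The contribution is a reduction of polynomial size with explicit exponents and a nearly linear loss in accuracy. It rests on a sliding window of weak fingerprints, together with a change of variables that makes the separator sparse.

The results have the following limits.

- The lower bounds are conditional. Some assumption is needed, since one step would suffice if P = NC.
- For general programs the reduction is quasi-polynomial, so P-completeness under logarithmic-space reductions is not claimed.
- A separator must be returned. The question of [17] on parallel learning, which allows an approximate and improper classifier, is not settled.

## Proof

The direct encoding of a program by linear inequalities lets a small violation double at each instruction, which makes the margin exponentially small. The proof instead encodes a game in which a false claim about the memory almost never becomes true. Violations then add up instead of multiplying.

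### Parameters and fingerprints

Fix positive integers $g,h,m,k$ with $gh^m\ge S$, and a prime $q$. Put

$$H=T\,(1+k(m+2)),\quad \eta=\frac1{8(H+1)},\quad \theta=\frac{gk+2h}{q},\quad \kappa=(m+1)\theta,\quad d=k+2.$$

The parameters will be chosen so that

$$\kappa^k\le\eta. \tag{1}$$

In particular $\kappa<1$ and $h<q$.

Let $\mathbb F$ be the field with $q$ elements and $I=\{0,\dots,h-1\}\subset\mathbb F$. Index the registers by pairs $(i,u)\in\{1,\dots,g\}\times I^m$, with the first register at $(1,\mathbf 0)$. Unused registers stay zero. Let $\mu^t$ be the memory after $t$ instructions, and let $b$ be the output.

For $u\in I^m$, let $e_u$ be the polynomial on $\mathbb F^m$, of degree less than $h$ in each variable, that equals 1 at $u$ and 0 on the rest of $I^m$. The *fingerprint* of a memory $\mu$ at $z\in\mathbb F^m$ is the vector $\hat\mu(z)\in\mathbb F^g$ given by

$$\hat\mu_i(z)=\sum_{u\in I^m}\mu(i,u)\,e_u(z).$$

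It is linear in $\mu$, and $\hat\mu_i(u)=\mu(i,u)$ for $u\in I^m$. Put $E(z,Z)=\sum_u e_u(z)e_u(Z)$, so that $E(z,u)=e_u(z)$ for $u\in I^m$.

A *scalar claim* is an assertion $\hat\mu_i(z)=v$. A *fingerprint claim* asserts all $g$ coordinates of $\hat\mu(z)$. A *bit claim* asserts the contents of the three registers named by an instruction, so it consists of three scalar claims.

### A game with short memory

The game has layers $0,\dots,H$. A state holds an ordered list of $k$ fingerprint claims. Depending on the layer, it also holds a bit claim and a *running claim*, defined below. In each transition the player chooses a legal move, and then a uniform coin of $\mathbb F$ is drawn. Some transitions ignore the coin, and some states have no legal move.

There are two initial states, $s_0$ and $s_1$. In $s_a$, all $k$ claims say $\hat\mu^T(\mathbf 0)=(a,0,\dots,0)$. They are all true if $a=b$ and all false otherwise.

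The instructions are processed backwards. For $t=T,\dots,1$, the game makes one *undo* transition and then plays $k$ *rounds*.

**Undo.** Let instruction $t$ be $\mu(p_3)\leftarrow f(\mu(p_1),\mu(p_2))$. The move is a triple of bits $(\beta_1,\beta_2,\beta_3)$, stored as the bit claim on $\mu^{t-1}$ at $p_1,p_2,p_3$. Each claim $\hat\mu^t(z)=v$ becomes

$$\hat\mu^{t-1}(z)=v-\big(f(\beta_1,\beta_2)-\beta_3\big)\,\widehat{\mathbf 1_{p_3}}(z),$$

where $\mathbf 1_{p_3}$ is the memory with a single 1 at $p_3$. If the bit claim is true, each fingerprint claim keeps its truth value.

A round consists of the following $m+2$ transitions, with $\mu=\mu^{t-1}$.

**Mix.** List the scalar claims in the fingerprint claims and the bit claim as $\hat\mu_{i_\nu}(z_\nu)=v_\nu$, for $0\le\nu\le gk+2$. There is a single move. The coin $r$ is stored, together with $\sigma_0=\sum_\nu r^\nu v_\nu$.

For the analysis, define

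$$\Phi(Z)=\sum_\nu r^\nu\,\hat\mu_{i_\nu}(Z)\,E(z_\nu,Z).$$

This polynomial has degree at most $2h-2$ in each variable and does not depend on the claimed values $v_\nu$. After $j$ further coins $w_1,\dots,w_j$, the running claim is

$$\sigma_j=\sum_{u\in I^{m-j}}\Phi(w_1,\dots,w_j,u). \tag{2}$$

For $j=0$, the right side equals $\sum_\nu r^\nu\hat\mu_{i_\nu}(z_\nu)$.

**Sum** (for $j=1,\dots,m$). The move is a univariate polynomial $Q$ of degree at most $2h-2$ with $\sum_{u\in I}Q(u)=\sigma_{j-1}$. The coin $w_j$ is stored, and $\sigma_j=Q(w_j)$ replaces $\sigma_{j-1}$.

**Replace.** Let $w=(w_1,\dots,w_m)$. The move is a vector $v'\in\mathbb F^g$ with

$$\sum_\nu r^\nu\,v'_{i_\nu}\,E(z_\nu,w)=\sigma_m.$$

The claim $\hat\mu(w)=v'$ is appended to the list, and the oldest fingerprint claim is deleted. The coin $r$ and the running claim are forgotten. In round $k$, the bit claim is deleted too.

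At layer $H$ the claims concern $\mu^0=0$. A state there is *accepting* if all its claimed values are zero, that is, if all its claims are true.

It is convenient to write a state as $s=(\ell,\pi,\alpha)$:

- $\ell$ is the layer.
- The *question* $\pi$ is the list of stored coins, including the positions of the non-initial fingerprints. The set $\Pi_\ell$ of questions is a power of $\mathbb F$.
- The *answer* $\alpha=(\alpha_1,\dots,\alpha_d)$ lists the claimed values of the $k$ fingerprints, the bit claim and the running claim. An absent claim has a dummy value and counts as true.

The next question is a coordinate projection of the current question and the new coin. It does not depend on the move, and it is uniform when the current question is uniform. The correct value of each component of the answer depends only on $(\ell,\pi)$. Call a state *true* if all its components are correct.

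**Lemma 2.** Every true state below layer $H$ has a legal move that leads to a true state for every coin.

*Proof.* In undo, play the actual bits. In mix, true scalar claims give a true running claim. In sum, play

$$Q^*(Z)=\sum_{u\in I^{m-j}}\Phi(w_1,\dots,w_{j-1},Z,u).$$

In replace, play $v'=\hat\mu(w)$, which is legal because $\sigma_m=\Phi(w)$. ∎

**Lemma 3.** Whatever legal moves are played:

1. If a fingerprint claim or the bit claim is false before mix, then $\sigma_0$ is correct with probability at most $\theta$.
2. If $\sigma_{j-1}$ is incorrect, then $\sigma_j$ is correct with probability at most $\theta$.
3. If $\sigma_m$ is incorrect, then the new fingerprint claim is false.

*Proof.* In the first case, the error in $\sigma_0$ is a nonzero polynomial in $r$ of degree at most $gk+2$. In the second, $Q\ne Q^*$ because their sums over $I$ differ, so they agree on at most $2h-2$ points. In the third, $v'=\hat\mu(w)$ would be legal only if $\sigma_m=\Phi(w)$. ∎

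### The potential

A lie survives one round with probability at least $1-\kappa$, which is too weak for $kT$ rounds. The window strengthens this guarantee: the lie disappears only after $k$ lucky rounds in a row.

**Lemma 4.** There is a function $\psi$ from states to $[0,1]$ such that:

1. $\psi(s)$ depends only on the layer of $s$ and on which components of its answer are correct.
2. $\psi=1$ on true states, and $\psi(s_{1-b})\le\eta$.
3. For every state $s$ and legal move, the next state $s'$ satisfies $\mathbb E\,\psi(s')\le\psi(s)+\eta$.

*Proof.* Let $\rho_0\in\{0,\dots,k\}$ count the consecutive true claims at the recent end of the fingerprint list. If the bit claim is true or absent, put $\rho=\rho_0$. Otherwise put $\rho=\min(\rho_0,n)$, where $n<k$ is the number of rounds completed since the last undo. Thus $\rho=k$ exactly when the fingerprint claims and the bit claim are all true.

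If $\rho=k$, set $\psi=1$. If $\rho<k$, set

$$\psi=\begin{cases}\kappa^{k-\rho}&\text{if there is no running claim,}\\ \kappa^{k-\rho-1}&\text{if the running claim }\sigma_j\text{ is true,}\\ (m-j)\,\theta\,\kappa^{k-\rho-1}&\text{if the running claim }\sigma_j\text{ is false.}\end{cases}$$

These values lie in $[0,1]$, and item 1 holds by construction. The state $s_{1-b}$ has $\rho=0$, so item 2 follows from (1).

Item 3 is immediate when $\rho=k$. Assume $\rho<k$ and consider each transition.

*Undo.* A true bit claim leaves $\rho$ unchanged, and a false one gives $\rho=0$. So $\psi$ does not increase.

*Mix.* The value of $\rho$ is unchanged. By lemma 3,

$$\mathbb E\,\psi(s')\le(\theta+m\theta)\,\kappa^{k-\rho-1}=\psi(s).$$

*Sum.* Again $\rho$ is unchanged. If $\sigma_{j-1}$ is correct, then $\psi(s')\le\kappa^{k-\rho-1}=\psi(s)$. Otherwise lemma 3 gives

$$\mathbb E\,\psi(s')\le\big(\theta+(m-j)\theta\big)\,\kappa^{k-\rho-1}=\psi(s).$$

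*Replace.* If $\sigma_m$ is incorrect, the new fingerprint claim is false. Then $\rho'=0$ and $\psi(s')=\kappa^k\le\eta$.

If $\sigma_m$ is correct, it suffices to show $\rho'\le\rho+1$. Always $\rho_0'\le\rho_0+1$, which settles the case of a true bit claim. With a false bit claim,

$$\rho'=\min(\rho_0',n+1)\le\rho+1.$$

This formula also holds in round $k$, where the bit claim is deleted, because then $n+1=k\ge\rho_0'$. ∎

By item 1, on layer $\ell$ the function $\psi$ is a $[0,1]$-valued function of a subset of $\{1,\dots,d\}$. Extend it by zero to subsets that never occur. Möbius inversion gives coefficients $\phi_{\ell,J}$ with

$$\psi(\ell,\pi,\alpha)=\sum_{J\subseteq\{1,\dots,d\}}\phi_{\ell,J}\,[\alpha_J\text{ is correct}],\qquad|\phi_{\ell,J}|\le2^{|J|}. \tag{3}$$

In particular, $\sum_J|\phi_{\ell,J}|\le3^d$.

### From the game to a separability instance

Introduce a variable $\tau$ and a variable $x_{\ell,\pi,J,\beta}$ for every layer $\ell$, question $\pi$, subset $J$ and possible value $\beta$ of $\alpha_J$. To a state $s=(\ell,\pi,\alpha)$ attach the linear form

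$$V_s=\sum_J x_{\ell,\pi,J,\alpha_J}.$$

Let $s(a,\xi)$ denote the successor of $s$ under move $a$ and coin $\xi$. The instance has the rows

$$\begin{aligned}V_s-\frac1q\sum_{\xi\in\mathbb F}V_{s(a,\xi)}&>0&&\text{for every state }s\text{ and legal move }a,\\ V_s-\tau&>0&&\text{for every accepting state }s,\\ 2\tau-V_{s_0}-V_{s_1}&>0.\end{aligned} \tag{4}$$

Multiplication by $q$ makes the entries integers of absolute value at most $2q$.

**Every solution reveals the output.** Lemma 2 and backward induction on the layer give $V_s>\tau$ for every true state. In particular $V_{s_b}>\tau$, and the last row then gives $V_{s_{1-b}}<\tau$. So the form $V_{s_1}-V_{s_0}$ is the vector $c$ of theorem 1.

**There is a sparse solution with large slack.** Take $\tau=1$. Set $x_{\ell,\pi,J,\beta}=\phi_{\ell,J}$ when $\beta$ is the correct value, and 0 otherwise. Then add $2\eta(H+1-\ell)$ to each coordinate with $J=\emptyset$. By (3),

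$$V_s=\psi(s)+2\eta(H+1-\ell).$$

By lemma 4, rows of the first kind have value at least $\eta$, and rows of the second kind have value $2\eta$. The last row has value at least

$$2-\left(1+\tfrac14\right)-\left(\eta+\tfrac14\right)\ge\eta.$$

This solution has max-norm at most $2^d$. Since $|\Pi_\ell|\le q^{mk+m+1}$, it has at most $2^{d+1}(H+1)q^{mk+m+1}$ nonzero coordinates. Each row of (4) has $\ell_1$-norm, hence also $\ell_2$-norm, at most $2^{d+2}$. Scaling the solution by $2^{d+2}/\eta$ therefore proves

$$\Gamma\le2^{2d+5}(H+1),\qquad\Omega\le2^{5d+11}(H+1)^3\,q^{mk+m+1}. \tag{5}$$

**Size and construction.** A layer has at most $q^{mk+m+1}$ questions and $8q^{gk+1}$ answers. A state has at most $8q^{2h+g}$ moves. So the numbers of rows and of columns are both at most

$$M=2^{d+8}(H+1)\,q^{(m+g)(k+1)+2h+3}. \tag{6}$$

Repeat the last row until there are exactly $M$ rows.

States, moves and column indices are strings of $O(\log M)$ bits. Testing a move or computing a successor requires one instruction of the program, arithmetic modulo $q$, and loops over $I^m$. It never requires the memories $\mu^t$, the polynomial $\Phi$ or the potential. The matrix can therefore be written entry by entry in space $O(\log M)$.

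### Choice of the parameters

Let $q$ be the least prime at least $2^{\lceil\lambda^{1/8}\rceil}$, and let $k=\lceil\lambda^{7/8}+\lambda^{13/16}\rceil$. Bertrand's postulate gives $\lambda^{1/8}\le\log q\le\lambda^{1/8}+2$. Hence

$$T\le q^k\le q^{k+1}=T^{1+o(1)},\qquad 2^d=T^{o(1)}.$$

In both choices below, $g$, $h$ and $m$ are $O(\lambda^2)$. It follows that $H=T\lambda^{O(1)}$ and $\kappa\le\lambda^{O(1)}/q$. Therefore

$$k\log(1/\kappa)\ge\lambda+\lambda^{15/16}-O(\lambda^{7/8}\log\lambda),$$

whereas $\log(1/\eta)=\lambda+O(\log\lambda)$. So (1) holds for large $T$.

*First choice.* Take $g=1$, $h=\lceil\lambda^{3/4}\rceil$, and $m$ as in theorem 1. Then $q^{2h+3}=2^{O(\lambda^{7/8})}=T^{o(1)}$. Equations (5) and (6) give

$$T^{m+2}\le M\le T^{(m+2)(1+o(1))},\qquad\Omega\le T^{(m+3)(1+o(1))},\qquad\Gamma\le T^{1+o(1)}.$$

*Second choice.* When $S\le\lambda^{3/2}$, take instead $m=1$, $g=\lceil\lambda^{3/8}\rceil$ and $h=\lceil\lambda^{9/8}\rceil$. Then $gh\ge S$, and

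$$T^{g+2}\le M\le2^{O(\lambda^{11/8})},\qquad\Omega\le T^{4+o(1)}.$$

In both cases $\Omega\le M^2$ for large $T$, so the instance is well conditioned. This proves theorem 1. ∎

### From the game to a packing program

Use the first choice of parameters. A *label* below layer $H$ is a state together with a legal move. A label at layer $H$ is an accepting state. At layer 0, keep only the labels whose state is $s_1$.

Each label $e$ has a variable $y_e\ge0$. Let $Y_\ell(\pi)$ be the sum of the variables at layer $\ell$ with question $\pi$. The objective is

$$\frac1{H+1}\sum_{\ell=0}^H\ \mathbb E_{\pi\in\Pi_\ell}\,Y_\ell(\pi).$$

Consider a layer $\ell<H$, a question $\pi$ and a coin $\xi$, with next question $\pi'$. For a subset $J$ and a value $\beta$, define two sums:

- $\mathrm{out}$ is the sum of $y_e$ over labels at $(\ell,\pi)$ whose successor under $\xi$ has $\alpha_J=\beta$.
- $\mathrm{in}$ is the sum of $y_e$ over labels at $(\ell+1,\pi')$ whose own state has $\alpha_J=\beta$.

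For all such choices, impose

$$\mathrm{out}+\big(Y_{\ell+1}(\pi')-\mathrm{in}\big)\le1,\qquad\mathrm{in}+\big(Y_\ell(\pi)-\mathrm{out}\big)\le1. \tag{7}$$

Both left sides have 0/1 coefficients. The case $J=\emptyset$ gives $Y_\ell(\pi)\le1$ on every layer, so the optimum is at most 1. The counts leading to (6) bound the numbers of variables and constraints by $M$. The construction again takes space $O(\log M)$.

Suppose $b=1$. At each layer and question, give weight 1 to the true state with its move from lemma 2, and weight 0 to every other label. Then $\mathrm{in}=\mathrm{out}$ and $Y_\ell(\pi)=1$ everywhere. So (7) holds and the objective is 1.

Suppose $b=0$, and let $y$ be feasible. Put

$$D_\ell=1-\mathbb E_\pi Y_\ell(\pi),\qquad\Psi_\ell=\mathbb E_\pi\sum_{e\text{ at }(\ell,\pi)}y_e\,\psi(\text{state of }e).$$

The constraints (7) imply

$$|\mathrm{in}-\mathrm{out}|\le\big(1-Y_\ell(\pi)\big)+\big(1-Y_{\ell+1}(\pi')\big).$$

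In the next display, $\beta$ is the correct value of $\alpha_J$ at $(\ell+1,\pi')$. Since $\pi'$ is uniform, (3) and lemma 4 give

$$\begin{aligned}\Psi_{\ell+1}&=\mathbb E_{\pi,\xi}\sum_J\phi_{\ell+1,J}\,\mathrm{in}\\ &\le\mathbb E_{\pi,\xi}\sum_J\phi_{\ell+1,J}\,\mathrm{out}+3^d(D_\ell+D_{\ell+1})\\ &=\mathbb E_\pi\sum_{e\text{ at }(\ell,\pi)}y_e\,\mathbb E_\xi\,\psi(\text{successor of }e)+3^d(D_\ell+D_{\ell+1})\\ &\le\Psi_\ell+\eta+3^d(D_\ell+D_{\ell+1}).\end{aligned}$$

Moreover $\Psi_0\le\eta$ and $\Psi_H=1-D_H$. Summing over the layers gives

$$\tfrac78\le(1+2\cdot3^d)\sum_\ell D_\ell,$$

so $\sum_\ell D_\ell\ge3^{-d}/4$. The objective is therefore at most $1-\gamma$, where

$$\gamma=\frac{3^{-d}}{4(H+1)}=T^{-1-o(1)}.$$

This proves theorem 2. ∎

## Proof of corollaries

### From steps to depth

Suppose that an algorithm solves the instances of theorem 1 within $K$ steps. Compose the construction, the $K$ steps, and the sign test on $c^Tx$. By appendix A, the construction has uniform circuits of size $M^{O(1)}$ and depth $O(\log^2M)$. The program is thus evaluated by uniform circuits of

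$$\text{size }(K+1)M^{O(1)}\quad\text{and depth }(K+1)\,\mathrm{polylog}(M). \tag{8}$$

The same holds for the packing programs with $\varepsilon=\gamma/3$. An estimate within a factor $1+\varepsilon$ is at least $1-\gamma/3$ when $b=1$, and at most $1-2\gamma/3$ when $b=0$.

### Polylogarithmic number of steps

Take $K=\mathrm{polylog}(M)$. This covers the packing case, because $\log(1/\varepsilon)=O(\log M)$.

For a language in SC, lemma 1 gives $m=O(1)$ and hence $M=T^{O(1)}$. By (8), the language is in NC.

For a language in P, one has $m=O(\lambda)$ and $\log M=O(\lambda^2)$. The circuits in (8) have polylogarithmic depth and quasi-polynomial size, so they can be evaluated in polylogarithmic space. By appendix A, EXP = PSPACE. This proves corollary 1. ∎

### Polynomial number of steps

It suffices to consider a small rational $\delta>0$. Let $S\le\lambda^{3/2}$. The first choice of parameters has $m=2$, so

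$$M=T^{4+o(1)},\qquad\Omega\le T^{5+o(1)},\qquad\Gamma\le T^{1+o(1)},\qquad1/\varepsilon=T^{1+o(1)}.$$

Consider the four bounds $M^{1/4-\delta}$, $\Omega^{1/5-\delta}$, $\Gamma^{1-\delta}$ and $\varepsilon^{-1+\delta}$. Even after multiplication by $\mathrm{polylog}(M)$, each is at most $K=\lceil T^{1-\delta/2}\rceil$ for large $T$. Then (8) gives polynomial size and depth $O(T^{1-\delta/3})$, contradicting hypothesis 1.

With the second choice of parameters, $\Omega^{1/4-\delta}\,\mathrm{polylog}(M)$ is at most the same $K$. Now (8) gives the same depth with size $2^{O(\lambda^{11/8})}$, contradicting hypothesis 2. This proves corollaries 2 and 3. ∎

## Appendix A: Programs, space and depth

*Proof of lemma 1.* Circuit evaluation is P-complete under logarithmic-space reductions [15]. Give every input and every gate its own register and instruction, in topological order. Then copy the output to the first register and erase the others.

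For a machine in SC, keep its state, work tape and head positions in polylogarithmically many registers. To read the input, go through all input positions, compare each with the stored head position, and select the corresponding hard-wired input bit. The rest of a machine transition is a circuit of polylogarithmic size. Scratch registers are reused.

Repeating this block for the polynomial running time gives the program, which can be written using logarithmic-size counters. Its length is at least the input length, so $S=\lambda^{O(1)}$. ∎

Two simulations from [2] are used, with $s$ at least the logarithm of the input length.

- A function computed in space $s$ has uniform circuits of size $2^{O(s)}$ and depth $O(s^2)$.
- Uniform circuits of size $2^{O(s)}$ and depth $D$ can be evaluated in space polynomial in $s$ and $D$.

Finally, if every language in P is decidable in polylogarithmic space, then EXP = PSPACE. Indeed, pad an input of an exponential-time problem to exponential length. The padded problem is in P, and its polylogarithmic-space algorithm can be run in polynomial space without writing the padding.

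## Appendix B: Newton steps and linear programming

Integer determinants are in uniform NC [1]. By Cramer's rule, so is the exact solution of a nonsingular rational linear system. Matrix products, comparisons, division, rounding, sorting, and the choice of the best among polynomially many trial points are also in NC.

A method built from these operations therefore fits definition 2, provided that its numbers keep polynomial length, for instance by rounding as in [3]. Its linear systems may have any polynomial size and need not come from a central path. The lower bounds concern the number of such steps, not the total work.

For a well-conditioned instance, consider the linear program

$$\max\{t:\ Ax\ge t\mathbf 1,\ -\mathbf 1\le x\le\mathbf 1\}.$$

The rows of $A$ are nonzero integer vectors and $\Omega\le M^2$, so the optimum is at least $1/M$. A point with additive error at most $1/(3M)$ in both the objective and the constraints still satisfies $Ax>\mathbf 0$. Corollaries 1 and 2 therefore apply to linear programming at inverse-polynomial accuracy.
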